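\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\JIT}{\ensuremath{F_m||\sum_{J_j\in E}w_j}}
\newcommand{\p}[1]{p^{(#1)}}

\title{A Parameterized Trichotomy for the Just-In-Time Flow-Shop Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hermelin, Shabtay and Talmon proved that maximizing the weighted number of just-in-time jobs in a flow-shop is W[1]-hard with respect to the number $\#d$ of different due dates, and that for a fixed number of machines it is in XP, with exponent $\#d+1$. Their hardness proofs depend on large numbers. We prove that on four or more machines the problem is W[1]-hard even if all numbers are written in unary, all weights are one, and all operations on the last machine have unit length. On at most three machines, the unary problem is fixed-parameter tractable. More generally, for every fixed number of machines, we classify every parameterization that combines $\#d$ with any of the numbers of different weights and of different processing times on the individual machines. Each case is either fixed-parameter tractable, or W[1]-hard in binary and fixed-parameter tractable in unary, or W[1]-hard in unary. Finally, for every fixed number of at least two machines and every fixed $\#d=k\ge2$, we show that the optimal exponent of the number of jobs equals that of $k$SUM, and is thus at most $\lceil k/2\rceil$.
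\end{abstract}

\section{Introduction}

In just-in-time (JIT) production, an order that is finished early has to be stored, and an order that is finished late misses its delivery. A basic model therefore rewards a job only if it is completed exactly on its due date. In a flow-shop, the resulting problem is NP-hard already on two machines~\cite{CY}. Deliveries, however, often take place on a few dates only, which makes the number $\#d$ of different due dates a natural parameter.

Hermelin, Shabtay and Talmon~\cite{HST} showed that the problem is W[1]-hard and in XP with respect to (wrt.) this parameter, and they settled several combined parameters on two and three machines. Their reductions start from $k$SUM and say nothing about instances with numbers of moderate size. In this paper we determine when the hardness is due only to large numbers, which of the combined parameters remove it, and how fast an XP algorithm can be.

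We first recall the notions that we need and define the problem. We then review earlier work and describe our results.

\subsection{Basic Concepts in Parameterized Complexity Theory}

\begin{definition}
A problem is \emph{fixed-parameter tractable (FPT)} wrt.\ a parameter $\kappa$ if each instance $I$ can be solved in $f(\kappa)|I|^{O(1)}$ time, where $f$ is computable. It is in \emph{XP} if $|I|^{f(\kappa)}$ time suffices.
\end{definition}

\begin{definition}
A \emph{parameterized reduction} maps, in FPT time, each instance of one problem to an equivalent instance of another, whose parameter is bounded by a computable function of the original one.
\end{definition}

A problem is \emph{W[1]-hard} if \textsc{Clique}, parameterized by the clique size, has a parameterized reduction to it. Such a problem is not FPT unless $\mathrm{FPT}=\mathrm{W[1]}$. It is \emph{strongly} W[1]-hard if it stays W[1]-hard when all numbers are written in unary. Unless stated otherwise, numbers are written in binary.

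\subsection{Problem Definition}

There are $n$ jobs $J_1,\ldots,J_n$, available at time zero, and $m\ge2$ machines $M_1,\ldots,M_m$. Throughout the paper $m$ is fixed. Job $J_j$ has a due date $d_j$, a weight $w_j$, and a processing time $\p{i}_j$ on each machine $M_i$, all of them positive integers. An accepted job visits $M_1,\ldots,M_m$ in this order. A machine handles one job at a time, without preemption, and different machines may use different job orders. A set $E$ of jobs is \emph{feasible} if it can be scheduled so that each $J_j\in E$ leaves $M_m$ exactly at time $d_j$. The \JIT{} problem asks for a feasible set of maximum weight. Hardness statements refer to its decision version, which has a weight threshold.

We call $w,\p{1},\ldots,\p{m}$ the \emph{attributes} of a job, and write $\#a$ for the number of different values of attribute $a$. For a set $\mathcal F$ of attributes, called the \emph{free} attributes, we consider the parameter
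\[
\kappa_{\mathcal F}=\#d+\sum_{a\notin\mathcal F}\#a .
\]
If all attributes are free, this is just $\#d$. Hardness for $\mathcal F$ implies hardness for every superset of $\mathcal F$.

\subsection{Related Work}

Choi and Yoon~\cite{CY} proved that the problem is NP-hard on two machines, and strongly NP-hard on three machines even with equal weights. Shabtay and Bensoussan~\cite{SB} gave a pseudo-polynomial algorithm and an FPTAS for two machines. Heeger et al.~\cite{HHISS} studied the two-stage problem with parallel machines in the second stage.

The closest work is that of Hermelin, Shabtay and Talmon~\cite{HST}. They proved W[1]-hardness wrt.\ $\#d$ on two machines, with unit times on $M_2$, and gave an $O(n^{\#d+1}(\#d!)^{m-2})$ time algorithm. They also proved that the problem is FPT wrt.\ each of $\#d+\#w$ and $\#d+\#\p{1}$ on two machines, and W[1]-hard wrt.\ each of them on three. We know of no later improvement of these results. Strong W[1]-hardness for scheduling with few release dates and due dates has been derived from \textsc{Bin Packing}~\cite{KMM}. That approach schedules many jobs with a common due date, whereas a feasible set in our problem has at most $\#d$ jobs.

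We use several known ideas. Cutting the time axis into gaps by jobs with forced positions is classical~\cite{GJS}. Sidon sets have often served to encode the edges of a graph; see, e.g.,~\cite{FKNS}. Gokaj and K\"unnemann~\cite{GK} showed that sentences of linear integer arithmetic with $k$ existential quantifiers over input lists can be decided by meet-in-the-middle with range searching, and that they reduce to $k$SUM. The reduction turns inequalities into equations as in~\cite{NLZ,VW}. Section~\ref{sec:xp} is an application of these methods.

\subsection{Research Objective}

Our objective is to settle the complexity of \JIT{} wrt.\ $\kappa_{\mathcal F}$ for all $m$ and $\mathcal F$, under both encodings. To state the answer, we divide the machines into \emph{blocks}. If $m\le3$, all machines form one block. If $m\ge4$, the blocks are $\{M_1,M_2\}$, $\{M_{m-1},M_m\}$, and each remaining machine by itself. The complexity is determined by two conditions:
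\begin{itemize}
\item[(A)] At most one attribute other than $\p{m}$ is free.
\item[(B)] All machines whose processing times are free lie in one block.
\end{itemize}

Section~\ref{sec:prop} collects some general properties. Section~\ref{sec:strong} contains our main reduction. It shows in particular that for $m\ge4$ the problem is strongly W[1]-hard wrt.\ $\#d$, even with unit weights and unit times on the last machine. In Section~\ref{sec:ksum} we prove W[1]-hardness whenever (A) fails, and show that for fixed $k\ge2$ the problem with $k$ due dates has the same exponent as $k$SUM. In Section~\ref{sec:comb} we give algorithms under (A) and under (B), and complete the classification shown in Table~\ref{tab:results} (Theorem~\ref{thm:main}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}
 & binary encoding & unary encoding\\ \hline
(A) holds & FPT (Theorem~\ref{thm:A}) & FPT\\
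(B) holds, (A) fails & W[1]-hard (Theorem~\ref{thm:weak}) & FPT (Theorem~\ref{thm:B})\\
both fail & W[1]-hard & W[1]-hard (Theorem~\ref{thm:strong})\\ \hline
$\#d$ alone, $m=2$ & W[1]-hard~\cite{HST} & polynomial~\cite{SB}\\
$\#d$ alone, $m=3$ & W[1]-hard~\cite{HST} & FPT (Theorem~\ref{thm:B})\\
$\#d$ alone, $m\ge4$ & W[1]-hard & W[1]-hard (Theorem~\ref{thm:strong})
\end{tabular}
\caption{The complexity of \JIT{} wrt.\ $\kappa_{\mathcal F}$ for fixed $m\ge2$. The lower part is the special case in which all attributes are free.}
\label{tab:results}
\end{table}

\section{General Properties}\label{sec:prop}

The jobs with a common due date form a \emph{class}, and $k=\#d$ denotes the number of classes. A feasible set contains at most one job of each class. Given a set $E$ and orders $\sigma_1,\ldots,\sigma_{m-1}$ of $E$ on the first $m-1$ machines, the earliest completion times are
\begin{equation}\label{eq:rec}
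C^{(i)}_j=\p{i}_j+\max\{C^{(i-1)}_j,\,C^{(i)}_{j'}\},
\end{equation}
where $J_{j'}$ immediately precedes $J_j$ in $\sigma_i$, and missing terms are zero. Thus $C^{(i)}_j$ is the largest total length of a chain of distinct operations, taken over a family of chains that depends only on the orders. In particular, it is nondecreasing in all processing times. The next lemma restates facts from~\cite{CY,HST}.

\begin{lemma}\label{lem:basic}
A set $E$ is feasible if and only if the intervals $(d_j-\p{m}_j,d_j]$, $J_j\in E$, are pairwise disjoint and there are orders such that
\begin{equation}\label{eq:due}
C^{(m-1)}_j+\p{m}_j\le d_j\qquad\text{for all }J_j\in E.
\end{equation}
If $m\ge3$, the orders in~\eqref{eq:due} can be chosen with $\sigma_1=\sigma_2$.
\end{lemma}

\begin{proof}
The operations on $M_m$ have prescribed positions, and all others may be done as early as possible. This gives the first claim. When $J_j$ starts on $M_2$, it and all its predecessors in $\sigma_2$ have left $M_1$. Its start time is therefore at least their total time on $M_1$. Hence running $M_1$ in the order $\sigma_2$, without idle time, delays no operation on $M_2$.
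\end{proof}

A \emph{plan} consists of a set $K$ of classes and orders $\sigma_1,\ldots,\sigma_{m-1}$ of $K$, with $\sigma_1=\sigma_2$ if $m\ge3$. A job $J_j$ of a class in $K$ is a \emph{candidate} if $(d_j-\p{m}_j,d_j]$ contains the due date of no other class in $K$. By Lemma~\ref{lem:basic}, the feasible sets are exactly those obtained by choosing a plan, and one candidate from each class in $K$, so that~\eqref{eq:due} holds. There are at most $2^k(k!)^{m-1}$ plans.

In reductions it is convenient to allow zeros and ties. A \emph{relaxed instance} consists of $k$ nonempty classes of jobs with nonnegative integer processing times. Class $t$ has a nonnegative integer \emph{deadline} $D_t$, and deadlines may coincide. A set with at most one job per class is \emph{on time} if some orders satisfy~\eqref{eq:due} with the deadlines in place of the due dates. The instance is \emph{separated} if, whenever a job $J_j$ of class $t$ has $\p{m}_j>0$, no other class has its deadline in $[D_t-\p{m}_j,D_t]$.

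\begin{lemma}\label{lem:relax}
Given a separated relaxed instance, let $\Gamma=mk$. Replace every processing time $p$ by $\Gamma p+1$, and give class $t$ the due date $D'_t=\Gamma D_t+(m-1)k+t$. The resulting instance of \JIT{} has exactly $k$ due dates, and its feasible sets are the on-time sets of the relaxed instance.
\end{lemma}

\begin{proof}
The $D'_t$ are distinct since $|t-t'|<\Gamma$ for any two classes. Suppose that jobs of classes $t$ and $t'$ overlap on $M_m$, where $D'_{t'}<D'_t$, and let $p$ be the original time on $M_m$ of the job of class $t$. Then $D'_t-\Gamma p\le D'_{t'}<D'_t$. So $p>0$ and $D_t-p\le D_{t'}\le D_t$, contrary to separation.

Now fix a set with at most one job per class, and fix the orders. Let $Q$ and $Q'$ be the left side of~\eqref{eq:due}, for a job of class $t$, before and after the change. A chain has at most $(m-1)k$ operations, so $\Gamma Q<Q'\le\Gamma Q+(m-1)k+1$. If $Q\le D_t$, then $Q'\le D'_t$. If $Q\ge D_t+1$, then $Q'>\Gamma D_t+mk\ge D'_t$.
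\end{proof}

In a relaxed instance, we may ignore any machine $M_i$ with $i<m$ on which all times are zero. Such a machine never decreases a completion time, and it changes none if it copies the order of the preceding machine (or if $i=1$). The exchange argument in Lemma~\ref{lem:basic} applies to the first two machines that remain.

\section{Strong W[1]-Hardness on Four or More Machines}\label{sec:strong}

We reduce from the following problem. It is W[1]-hard wrt.\ $h$, since it contains \textsc{Multicolored Clique}~\cite{FHRV}.

\begin{definition}[\textsc{Partitioned Subgraph Isomorphism}, PSI]
Given a graph $H$ with $h$ edges and no isolated vertices, and a graph $G$ whose vertex set $\{1,\ldots,N\}$ is partitioned into sets $V_v$, $v\in V(H)$, decide whether one can choose a vertex from each $V_v$ so that the vertices chosen from $V_u$ and $V_v$ are adjacent for every edge $uv$ of $H$.
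\end{definition}

We may assume that $G$ has an edge between $V_u$ and $V_v$ for every edge $uv$ of $H$. The idea of the reduction is that a job that waits between two machines, while other jobs overtake it, stores a value that can be tested much later. We first isolate the arithmetic that this makes possible.

\subsection{The Hardness of an Intermediate Problem}

\begin{definition}[\textsc{Prefix Selection}]
Given nonempty lists $L_1,\ldots,L_r$ of integer triples, pairwise disjoint sets $Y_s\subseteq\{1,\ldots,s\}$ for $s=1,\ldots,r$, and integers $B_1,\ldots,B_r,Z$, decide whether there are $(x_t,y_t,z_t)\in L_t$ such that, with $P_s=x_1+\cdots+x_s$,
\begin{align}
P_s+\sum_{t\in Y_s}y_t&\le B_s\qquad(s=1,\ldots,r),\label{eq:prefix}\\
z_1+\cdots+z_r&\le Z.\label{eq:cost}
\end{align}
An instance is \emph{cost-free} if $Z$ and all $z$-entries are zero. It is \emph{simple} if $|Y_s|\le1$ for all $s$.
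\end{definition}

\begin{lemma}\label{lem:prefix}
From an instance of PSI one can construct in polynomial time an equivalent cost-free instance, and an equivalent simple instance, of \textsc{Prefix Selection}. In both, $r=O(h)$, $Y_r=\emptyset$, and all numbers are nonnegative and bounded by a polynomial in $h$ and $N$.
\end{lemma}

\begin{proof}
Let $\varphi(a)=a+2Na^2$. For $a,b\in\{1,\ldots,N\}$, the number $\varphi(a)+\varphi(b)$ determines $a+b$ through its residue modulo $2N$. It then determines $a^2+b^2$, and hence $\{a,b\}$.

Number the edges of $H$ from $1$ to $h$. For edge number $e$, with ends $u$ and $v$, create three lists of \emph{values}:
\begin{itemize}
\item list $3e-2$ contains $\varphi(a)$ for all $a\in V_u$;
\item list $3e-1$ contains $-\varphi(a)-\varphi(b)$ for all edges $ab$ of $G$ with $a\in V_u$, $b\in V_v$;
\item list $3e$ contains $\varphi(b)$ for all $b\in V_v$.
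\end{itemize}
Lists $3e-2$ and $3e$ are \emph{vertex lists}, of $u$ and of $v$ respectively. For a vertex list $t$, let $t^+$ be the next list of the same vertex, in cyclically increasing order. Let $\xi_t$ be the value chosen from list $t$, and put $\delta_e=\xi_{3e-2}+\xi_{3e-1}+\xi_{3e}$. A choice is \emph{consistent} if $\delta_e=0$ for all $e$ and $\xi_t=\xi_{t^+}$ for all vertex lists $t$. By the property of $\varphi$, a consistent choice exists if and only if the PSI instance is a yes-instance.

We now turn each value into a triple, for the moment allowing negative numbers. Some constraints in~\eqref{eq:prefix} will be \emph{active}, with $B_s=0$. In the others, $B_s$ is $2r$ times the largest absolute value of an entry, so they always hold. Sets $Y_s$ that we do not specify are empty.

\emph{The cost-free instance.} A value $\xi$ in one of the three lists of edge $e$ becomes the triple $(e\xi,-(h^2+1)\xi,0)$. Add lists $3h+1,\ldots,4h+1$ containing only $(0,0,0)$. For $e=1,\ldots,h$, let
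\[
Y_{3h+e}=\{(3e-2)^+,\ 3e-1,\ (3e)^+\},
\]
and make constraints $3e$ and $3h+e$ active. With $\delta'_e=\sum_{t\in Y_{3h+e}}\xi_t$, they read
\[
P_{3e}\le0\qquad\text{and}\qquad P_{3h}\le(h^2+1)\delta'_e .
\]
A consistent choice makes all these quantities zero. Conversely, suppose that the constraints hold. The sets $Y_{3h+e}$ partition $\{1,\ldots,3h\}$, and $\delta_e=(P_{3e}-P_{3e-3})/e$, where $P_0=0$. Therefore
\[
\sum_e\delta'_e=\sum_e\delta_e=\frac{P_{3h}}h+\sum_{e<h}\frac{P_{3e}}{e(e+1)} .
\]
Adding up the constraints $3h+e$ gives
\[
0\le(h^2+1)\sum_e\delta'_e-hP_{3h}=\frac{P_{3h}}h+(h^2+1)\sum_{e<h}\frac{P_{3e}}{e(e+1)} .
\]
No $P_{3e}$ is positive, so all of them are zero, and so are all $\delta_e$. The $\delta'_e$ are then nonnegative and sum to zero, so they vanish too. Hence $\xi_{3e-2}+\xi_{3e}=\xi_{(3e-2)^+}+\xi_{(3e)^+}$ for all $e$. By the property of $\varphi$ and the disjointness of the sets $V_v$, the choice is consistent.

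\emph{The simple instance.} Let $r=3h$ and $x_t=\xi_t$. For each vertex list $t$ with $t<t^+$, proceed as follows:
\begin{itemize}
\item if $t^+=3e-2$, let $Y_{3e-2}=\{t\}$ and $y_t=-\xi_t$;
\item if $t^+=3e$, let $Y_{3e-1}=\{t\}$ and $y_t=\xi_t$.
\end{itemize}
In both cases $t\le3e-3$, so $Y_s\subseteq\{1,\ldots,s\}$. All other $y$-entries are zero. Constraint $s$ is active if $Y_s\ne\emptyset$ or $3$ divides $s$. The left sides of the active constraints add up to $\sum_tc_t\xi_t$, for fixed integers $c_t$ with $|c_t|\le3h+1$. Let $z_t=-c_t\xi_t$ and $Z=0$.

Now~\eqref{eq:prefix} and~\eqref{eq:cost} hold if and only if every active constraint holds with equality. Equality at all multiples of $3$ means that all $\delta_e$ are zero. In that case $P_{3e-2}=\xi_{3e-2}$ and $P_{3e-1}=-\xi_{3e}$, so the remaining equalities say that $\xi_t=\xi_{t^+}$ whenever $t<t^+$. This makes all values chosen for the same vertex equal. The solutions are thus exactly the consistent choices.

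Finally, we remove negative numbers. Let $\omega$ be the largest absolute value of an entry. Add $\omega$ to all $x$- and $y$-entries, and $(s+|Y_s|)\omega$ to $B_s$. In the simple instance, also add $\omega$ to all $z$-entries and $r\omega$ to $Z$.
\end{proof}

\subsection{From Prefix Selection to JIT Flow-Shop}

Let $m\ge4$ and take an instance from Lemma~\ref{lem:prefix}. We build a relaxed instance that expresses~\eqref{eq:prefix}. It uses three \emph{working machines} among $M_1,\ldots,M_{m-1}$, called the first, second and third in increasing order of index. All times that we do not specify are zero.

Let $\Delta$ be the least integer that exceeds every $B_s$, every $y$-entry, and every possible value of $P_r$. Put $Y_0=\emptyset$, $B_0=P_0=0$, $k=2r+1$, and
\[
\Lambda=(3r+1)\Delta,\qquad R_u=\tfrac12(u+1)(u+2)\Lambda,\qquad\rho_s=R_{2s+1}.
\]
Note that $\rho_{s+1}-\rho_s\ge7\Lambda$. Let $\lambda_r=0$, and for $0\le s<r$ let
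\[
\lambda_s=\rho_{s+1}-\rho_s-(3|Y_s|+1)\Delta>0 .
\]
For $0\le s\le r$, class $2s+1$ consists of one job, called \emph{guard} $s$. For $1\le t\le r$, class $2t$ has one job for each $(x,y,z)\in L_t$. We call these jobs \emph{stored} if $t$ lies in some $Y_s$, in which case $s<r$. Table~\ref{tab:jobs} gives the times and deadlines. We allow two variations:
\begin{itemize}
\item[(V1)] In all classes, $x$ is added on the first working machine instead of the second.
\item[(V2)] If the instance is simple, each stored job has time $3\Delta$ on the third working machine and time $y$ on $M_m$.
\end{itemize}

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
class & first & second & third & deadline\\ \hline
$2s+1$ (guard $s$) & $(2s+1)\Lambda$ & $(2s+2)\Lambda$ & $\lambda_s$ & $\rho_s+\lambda_s+B_s$\\
$2t$, $t\in Y_s$ & $2t\Lambda$ & $(2t+1)\Lambda+x$ & $3\Delta+y$ & $\rho_{s+1}-\Delta+B_s$\\
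$2t$, $t$ in no $Y_s$ & $2t\Lambda$ & $(2t+1)\Lambda+x$ & $0$ & $\rho_t+\Delta$
\end{tabular}
\caption{Times on the three working machines, and deadlines.}
\label{tab:jobs}
\end{table}

\begin{lemma}\label{lem:gadget}
With or without either variation, the relaxed instance is separated, and a set with one job from every class is on time if and only if the corresponding triples satisfy~\eqref{eq:prefix}.
\end{lemma}

\begin{proof}
Separation needs to be checked only under (V2). In that case every deadline is within $4\Delta$ of one of $\rho_0,\ldots,\rho_r$, and these are at least $28\Delta$ apart. Let $Y_s=\{t\}$, and let $D<\rho_{s+1}$ be the deadline of class $2t$. Any other class with a deadline near $\rho_{s+1}$ is either that of guard $s$, with deadline $D-3\Delta$, or has a deadline of at least $\rho_{s+1}$. Since $y<\Delta$, the instance is separated.

Fix one job from every class. Let $a_u$ and $b_u$ be the times of the job of class $u$ on the first two working machines. If both machines use the order $1,\ldots,k$, this job leaves the second one at time
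\begin{equation}\label{eq:release}
\max_{v\le u}\,(a_1+\cdots+a_v+b_v+\cdots+b_u)=R_u+P_{\lfloor u/2\rfloor}.
\end{equation}
Indeed, without the $x$-entries each sum equals $R_u$. The $x$-entries are nonnegative, and all of them are collected by $v=1$, or by $v=u$ under (V1).

Suppose first that~\eqref{eq:prefix} holds. Use the order $1,\ldots,k$ on the first two working machines. The third works in rounds $s=0,\ldots,r$. In round $s$ it processes the job of class $2s$ if there is one and it is not stored, then guard $s$, and then the jobs of the classes $2t$ with $t\in Y_s$. Assume inductively that all earlier rounds end by time $\rho_s$. By~\eqref{eq:release}, a job of class $2s$ that is not stored ends by $\rho_s+P_s$, and guard $s$ starts at $\rho_s+P_s$. Both are on time, because $P_s\le B_s<\Delta$. The stored jobs of the round are available by then, because $Y_s\subseteq\{1,\ldots,s\}$. For $s<r$ the round therefore ends by
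\begin{equation}\label{eq:round}
\rho_s+P_s+\lambda_s+3\Delta|Y_s|+\sum_{t\in Y_s}y_t=\rho_{s+1}-\Delta+P_s+\sum_{t\in Y_s}y_t .
\end{equation}
Under (V2), this expression includes the time on $M_m$ of the at most one stored job. By~\eqref{eq:prefix} it is at most $\rho_{s+1}-\Delta+B_s<\rho_{s+1}$. So the stored jobs are on time, and the induction continues.

Conversely, suppose that the set is on time. We may assume that the first two working machines use a common order. Let class $u$ be in position $\pi$. Consider the chain through positions $1,\ldots,\pi$ of the first machine and positions $\pi,\ldots,k$ of the second. Its length is at least
\[
\bigl(\tfrac12k(k+1)+u+(k-\pi+1)\bigr)\Lambda=R_k+(u-\pi)\Lambda .
\]
All deadlines are at most $\rho_r+\Delta<R_k+\Lambda$. So $u\le\pi$ for every class, and the order must be $1,\ldots,k$. Hence~\eqref{eq:release} applies.

On the third working machine, guard $s$ must therefore start in the interval $[\rho_s+P_s,\rho_s+B_s]$. This proves~\eqref{eq:prefix} when $Y_s=\emptyset$, and it shows that the guards are processed in their natural order. For $s<r$, let \emph{gap} $s$ be the time between the end of guard $s$ and the start of guard $s+1$. Its length is less than
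\[
\rho_{s+1}+\Delta-\rho_s-\lambda_s=(3|Y_s|+2)\Delta,
\]
so it holds at most $|Y_s|$ stored jobs.

A stored job arrives no earlier than $R_2>\rho_0$, so it follows guard $0$. If it belongs to class $2t$ with $t\in Y_s$, it ends before $\rho_{s+1}$, so it precedes guard $s+1$. It thus lies in one of the gaps $0,\ldots,s$. By induction on $s$, gaps $0,\ldots,s-1$ are filled by the jobs of $Y_0,\ldots,Y_{s-1}$, and the jobs of $Y_s$ all lie in gap $s$. For the last of them, the left side of~\eqref{eq:due} is at least~\eqref{eq:round}. Comparing with its deadline gives~\eqref{eq:prefix}.
\end{proof}

\begin{theorem}\label{thm:strong}
For every $m\ge4$, the \JIT{} problem is strongly W[1]-hard wrt.\ $\kappa_{\mathcal F}$, and hence wrt.\ $\#d$, in each of the following cases:
\begin{itemize}
\item[(i)] $\mathcal F=\{\p{i},\p{i'}\}$ with $i<i'\le m-1$ and $i'\ge3$, even if all weights and all times on $M_m$ are one;
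\item[(ii)] $\mathcal F=\{w,\p{i},\p{m}\}$ with $i\le m-2$;
\item[(iii)] $\mathcal F=\{\p{1},\p{2},\p{m}\}$, even if all weights are one.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we construct a separated relaxed instance and apply Lemma~\ref{lem:relax}. In (i) and (ii), the first two working machines are $M_1$ and $M_{\max\{2,i\}}$, and we use (V1) exactly when $i=1$. The $x$-entries then appear on $M_i$.

For (i), take the cost-free instance and let $M_{i'}$ be the third working machine. Use unit weights and the threshold $k$. Correctness follows from Lemma~\ref{lem:gadget}. The times on $M_m$ are zero, and Lemma~\ref{lem:relax} turns them into ones.

For (ii), take the simple instance, use (V2), and let $M_{m-1}$ be the third working machine. Let $W$ be the least integer that exceeds $Z$ and all $z$-entries. Guards have weight $W$, and the job of a triple $(x,y,z)$ has weight $W-z$. A set with at most one job per class has weight at least $kW-Z$ if and only if it has $k$ jobs and satisfies~\eqref{eq:cost}. Again Lemma~\ref{lem:gadget} gives correctness.

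For (iii), start from the relaxed instance of (ii) with $i=2$, but use unit weights. Multiply all times and deadlines by $Z+1$. Every set with one job per class now has the same total time $A$ on $M_1$. Add $Z$ to every deadline, and add $z$ to the time on $M_1$ of the job of each triple $(x,y,z)$. Let $L$ be the least integer that exceeds all deadlines. Add a class with a single job, which has time $L$ on $M_1$, time zero elsewhere, and deadline $L+A+Z$. The instance remains separated. The threshold is $k+1$.

If $k+1$ jobs are on time, then the load $L+A+\sum_tz_t$ of $M_1$ is at most the largest deadline, which gives~\eqref{eq:cost}. Removing the new job and the $z$-entries increases no completion time. So for each remaining job we have $(Z+1)Q\le(Z+1)D+Z$, where $Q$ and $D$ are the two sides of~\eqref{eq:due} before scaling. Thus $Q\le D$, and Lemma~\ref{lem:gadget} gives~\eqref{eq:prefix}. Conversely, suppose that~\eqref{eq:prefix} and~\eqref{eq:cost} hold. Use the orders from Lemma~\ref{lem:gadget} and put the new job last on every machine. The $z$-entries lengthen each chain by at most $Z$, so the old jobs are on time. The new job ends at $L+A+\sum_tz_t$ and is on time as well.

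In all three cases the construction takes polynomial time, and all numbers are polynomial in $h$ and $N$. There are $O(h)$ classes, and every attribute outside $\mathcal F$ is constant on each class. Hence $\kappa_{\mathcal F}=O(h)$, and the theorem follows from Lemma~\ref{lem:prefix}.
\end{proof}

Since the parameter grows only linearly, an $f(\#d)|I|^{o(\#d)}$ time algorithm for unary four-machine instances would solve PSI in $f'(h)N^{o(h)}$ time for some function $f'$.

\section{JIT Flow-Shop wrt.\ $\#d$ and the $k$SUM Problem}\label{sec:ksum}

In this section $m\ge2$ is arbitrary and numbers are written in binary.

\subsection{The W[1]-Hardness of Two Free Attributes}

\begin{definition}[$k$SUM]
Given nonempty sets $X_1,\ldots,X_k$ with $n$ integers in total, decide whether there are $x_t\in X_t$ with $x_1+\cdots+x_k=0$.
\end{definition}

This problem is W[1]-hard wrt.\ $k$~\cite{ALW,DF}. The next proof adapts the two reductions from $k$SUM in~\cite{HST}, which use $k+1$ and $k+2$ due dates. We avoid their extra jobs, as we must in order to preserve the exponent.

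\begin{theorem}\label{thm:weak}
Let $\mathcal F$ consist of two of the attributes $w,\p{1},\ldots,\p{m-1}$. For $k\ge2$, $k$SUM reduces to \JIT{} with $n$ jobs and exactly $k$ due dates, where all attributes outside $\mathcal F$ are equal to one. In particular, the problem is W[1]-hard wrt.\ $\kappa_{\mathcal F}$.
\end{theorem}

\begin{proof}
Let $T\ge1$ bound the absolute values of the input numbers. We construct a relaxed instance in which class $t$ has one job for each $x\in X_t$, and apply Lemma~\ref{lem:relax}. Unspecified times are zero.

If $\mathcal F=\{w,\p{i}\}$, the job of $x$ has time $T+x$ on $M_i$ and weight $T+x+1$. All deadlines are $kT$. A set $E$ with at most one job per class is on time if and only if its total time is at most $kT$, and its weight is that total plus $|E|$. So weight $k(T+1)$ is attainable if and only if $k$SUM has a solution.

If $\mathcal F=\{\p{i},\p{i'}\}$ with $i<i'$, we use unit weights and the threshold $k$. Let $U=4(k+1)T$. The times of the job of $x\in X_t$ on $M_i$ and $M_{i'}$ are
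\[
(a_t,b_t)=\begin{cases}(T+x,\ U-2x)&\text{if }t=1,\\ (3T+x,\ 3T-x)&\text{if }1<t<k,\\ (U+2x,\ T-x)&\text{if }t=k.\end{cases}
\]
All deadlines are $D=U+(3k-4)T$. Choose one job per class, and let $S=\sum_tx_t$. Since $a_1$ is the smallest $a_t$ and $b_k$ is the smallest $b_t$, every schedule has length at least $a_1+\sum_tb_t=D-S$ and at least $\sum_ta_t+b_k=D+S$. An on-time set thus has $S=0$. Conversely, let $S=0$ and use the order $1,\ldots,k$. The length of the schedule is $\max_t(a_1+\cdots+a_t+b_t+\cdots+b_k)$. The sums for $t=1$ and $t=k$ equal $D$. Every other sum has $k+1$ terms of size at most $4T$, so it is at most $U\le D$.
\end{proof}

\subsection{An XP Algorithm with the Exponent of $k$SUM}\label{sec:xp}

Let $\ell\ge\log n$ bound the bit length of the input numbers. Fix a plan. For each maximum in~\eqref{eq:rec}, guess which argument attains it. Each completion time then becomes a fixed sum of processing times of the chosen jobs. By induction along~\eqref{eq:rec}, the guess is correct if and only if each guessed argument, evaluated in this way, is at least the other one. Together with~\eqref{eq:due}, we obtain at most $mk$ inequalities of the form
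\begin{equation}\label{eq:sep}
\sum_{t\in K}g_t\ge0,
\end{equation}
where the integer $g_t$ depends only on the candidate chosen from class $t$. For fixed $m$ and $k$, the feasible sets are therefore the solutions of constantly many such systems, and the methods of~\cite{GK} apply. We include the details for completeness.

\begin{theorem}\label{thm:xp}
Fix $m\ge2$ and $k\ge2$. The \JIT{} problem with at most $k$ due dates can be solved with $O(n^{\lceil k/2\rceil}\log^{mk}n)$ arithmetic operations. Moreover, for every $\alpha\ge1$, its optimum can be computed in $n^\alpha\ell^{O(1)}$ time if and only if $k$SUM can be solved in $n^\alpha\ell^{O(1)}$ time.
\end{theorem}

\begin{proof}
Consider one of the systems, and split $K$ into two parts of size at most $\lceil k/2\rceil$. Each choice of candidates for the first part gives a weighted point in at most $mk$ dimensions, whose coordinates are its contributions to the inequalities. Store these points in a range tree~\cite{Bentley}. For each choice for the second part, a heaviest compatible point is found by one orthant query in $O(\log^{mk}n)$ operations. Building the tree takes no more than this per point. This proves the first claim.

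For the second claim, one direction is Theorem~\ref{thm:weak}, whose numbers have $\ell+O(1)$ bits. For the other, we use binary search on the weight threshold, which adds one inequality of the form~\eqref{eq:sep}. Let all $|g_t|$ be less than $2^{\ell'}$, where $\ell'=\ell+O(1)$, and put $S_q=\sum_t\lfloor g_t/2^q\rfloor$. We claim that $S_0\ge0$ if and only if $S_q\in\{0,\ldots,k\}$ for some $q\in\{0,\ldots,\ell'\}$. Sufficiency holds because $S_0\ge2^qS_q$. For necessity, take the largest $q\le\ell'$ with $S_q\ge0$. If $q=\ell'$, then $S_q=0$. Otherwise $S_q\le2S_{q+1}+k\le k$.

Guess $q$ and $S_q$ for every inequality, in $\ell^{O(1)}$ ways. This leaves constantly many equations, which we write with right side zero. Multiply them by successive powers of an integer larger than twice the absolute value of any left side, and add them up. The resulting equation is equivalent to the system, and it is a $k$SUM instance with $O(\ell)$-bit numbers. If $|K|<k$, we pad it with sets $\{0\}$.
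\end{proof}

The reduction preserves polynomial bounds on the numbers, and after amplification it also applies to bounded-error algorithms. Chan et al.~\cite{CIMY} recently gave, for each odd $k\ge3$, a Monte Carlo algorithm for $k$SUM on polynomially bounded integers with exponent strictly below $(k+1)/2$. Their result thus carries over to JIT flow-shop instances with $k$ due dates and polynomially bounded numbers.

\section{JIT Flow-Shop wrt.\ Combined Parameters}\label{sec:comb}

Following~\cite{HST}, we group the jobs into types. Two jobs have the same \emph{type} if they agree in their due date and in all attributes outside $\mathcal F$. A \emph{typed plan} is a plan together with a type for each class in $K$, and only candidates of these types are kept. We discard a typed plan if some class in $K$ has no candidate. Writing $\kappa=\kappa_{\mathcal F}$, there are at most $(\kappa^{m+1}+1)^k(k!)^{m-1}$ typed plans. It therefore suffices to find the best feasible set for each of them.

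\subsection{FPT under Condition (A)}

Suppose first that $\mathcal F\subseteq\{w,\p{m}\}$. Then the typed plan determines all completion times on $M_{m-1}$. From each class in $K$ we take a heaviest candidate that satisfies~\eqref{eq:due}, and we reject the plan if some class has none.

Otherwise $\mathcal F\subseteq\{\p{i},\p{m}\}$ for some $i<m$. The typed plan now determines the total weight, and only feasibility is in question. We decide it by Algorithm~\ref{alg:delete}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\While{every class in $K$ has a remaining candidate}{
\textbf{Step 1:} From each class in $K$, select a remaining candidate with the smallest time on $M_i$.\;
\textbf{Step 2:} Compute the completion times~\eqref{eq:rec}. If~\eqref{eq:due} holds, return the selected jobs.\;
\textbf{Step 3:} Delete a selected job that violates~\eqref{eq:due}.\;
}
\textbf{Output:} The typed plan has no feasible set.\;
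\caption{Testing a typed plan when $\mathcal F\subseteq\{\p{i},\p{m}\}$.}\label{alg:delete}
\end{algorithm}

\begin{theorem}\label{thm:A}
If (A) holds, then \JIT{} can be solved with $f(\kappa_{\mathcal F})\,n\log n$ arithmetic operations for a computable function $f$, and is thus FPT wrt.\ $\kappa_{\mathcal F}$.
\end{theorem}

\begin{proof}
It remains to justify Step 3. Let $J_j$ be the deleted job, and consider any selection of remaining candidates that contains it. In every class, this selection has at least the time of the current selection on $M_i$, and the same times on the other machines before $M_m$. By monotonicity $C^{(m-1)}_j$ is no smaller, so $J_j$ violates~\eqref{eq:due} again. Thus no solution is lost. After sorting the jobs, we need at most $n$ iterations of $O(mk)$ operations for each typed plan.
\end{proof}

\subsection{FPT for Unary Input under Condition (B)}

For $m=2$ we can use the pseudo-polynomial algorithm of~\cite{SB}, so let $m\ge3$. Each block then contains exactly one of $M_2,\ldots,M_{m-1}$. Let $M_g$ be this machine in a block that contains all machines with free times, and let $d_{\max}$ be the largest due date.

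Fix a typed plan. We build the schedule on $M_2,\ldots,M_{m-1}$ in order of start times. A \emph{state} records
\begin{itemize}
\item the number $n_i$ of operations placed on $M_i$, for $2\le i\le m-1$;
\item the end $c_i$ of the last operation placed on $M_i$, for $1\le i\le m-1$;
\item the start time $\tau$ of the most recent operation on $M_2,\ldots,M_{m-1}$.
\end{itemize}
All times are integers in $[0,d_{\max}]$, and initially all entries are zero. A \emph{move} chooses $i\in\{2,\ldots,m-1\}$ with $n_i<|K|$, a candidate $J_j$ of the class $t$ in position $n_i+1$ of $\sigma_i$, and a start time $s\ge\max\{\tau,c_i\}$. It must obey the following rules.
\begin{enumerate}
\item If $i=2$, then $s\ge c_1+\p{1}_j$, and the move increases $c_1$ by $\p{1}_j$.
\item If $i>2$, then $t$ is among the first $n_{i-1}$ classes of $\sigma_{i-1}$. If it is the last of these, then also $s\ge c_{i-1}$.
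\item If $i=m-1$, then $s+\p{m-1}_j+\p{m}_j\le d_j$.
\end{enumerate}
The move increments $n_i$ and sets $c_i=s+\p{i}_j$ and $\tau=s$. Its \emph{gain} is $w_j$ if $i=g$, and zero otherwise. The states and moves form an acyclic digraph. We compute a path of maximum gain from the initial state to a state in which all $n_i$ equal $|K|$.

\begin{theorem}\label{thm:B}
If (B) holds, then \JIT{} with unary input is FPT wrt.\ $\kappa_{\mathcal F}$. For $m\ge3$ it can be solved with $f(\kappa_{\mathcal F})\,n\,d_{\max}^{\,m+1}$ arithmetic operations for a computable function $f$. In particular, the three-machine problem with unary input is FPT wrt.\ $\#d$.
\end{theorem}

\begin{proof}
Consider a feasible set that follows the typed plan, with its earliest schedule. Sorting the operations on $M_2,\ldots,M_{m-1}$ by start time gives a path whose gain is the weight of the set.

Conversely, consider a path. A move on $M_i$ uses only the due date of its job and the processing times in the block of $M_i$. For $i\ne g$, these are the same for all candidates of the class. We may therefore assume that all moves of a class use the job chosen on $M_g$. Let $E$ be the set of these jobs, whose weight is the gain of the path.

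Operations on the same machine do not overlap, since $s\ge c_i$. By Rule 1, running $M_1$ without idle time in the order $\sigma_2$ delivers each job to $M_2$ in time. For $i>2$, Rule 2 ensures that the job has left $M_{i-1}$ by time $s$. This is explicit if it is the last job placed there. Otherwise, a later operation on $M_{i-1}$ has started by time $\tau\le s$. Finally, Rule 3 gives~\eqref{eq:due}. So $E$ is feasible.

For each typed plan there are at most $(k+1)^{m-2}(d_{\max}+1)^m$ states, each with at most $mn(d_{\max}+1)$ moves. This gives the running time.
\end{proof}

\subsection{The Complete Classification}

\begin{theorem}\label{thm:main}
Fix $m\ge2$ and a set $\mathcal F$ of attributes. Wrt.\ $\kappa_{\mathcal F}$, the \JIT{} problem is
\begin{itemize}
\item[(i)] FPT, if (A) holds;
\item[(ii)] W[1]-hard, but FPT for unary input, if (B) holds and (A) fails;
\item[(iii)] strongly W[1]-hard, if both (A) and (B) fail.
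\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:A}, and part (ii) follows from Theorems~\ref{thm:weak} and~\ref{thm:B}. For part (iii), the failure of (B) implies $m\ge4$. Let $\mathcal I=\{i<m:\p{i}\in\mathcal F\}$, which is nonempty because (A) fails.

If $|\mathcal I|\ge2$ and $\mathcal I\ne\{1,2\}$, then $\mathcal F$ contains a set from Theorem~\ref{thm:strong}(i). If $\mathcal I=\{1,2\}$, then $\p{m}\in\mathcal F$ because (B) fails, and Theorem~\ref{thm:strong}(iii) applies. If $\mathcal I=\{i\}$, then $w\in\mathcal F$ because (A) fails. Also $\p{m}\in\mathcal F$ and $i\le m-2$ because (B) fails, so Theorem~\ref{thm:strong}(ii) applies.
\end{proof}

\section{Summary and Future Research}

For every fixed number of machines, we classified the JIT flow-shop problem wrt.\ all parameters $\kappa_{\mathcal F}$, under both encodings (Table~\ref{tab:results}). For $\#d$ alone, the hardness on two and three machines is due entirely to large numbers. From four machines on, it persists with unary numbers and unit weights. For a fixed number $k\ge2$ of due dates, the exponent of $n$ is that of $k$SUM, whatever the fixed number $m\ge2$ of machines.

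Two questions are left for future research. The exponent of $d_{\max}$ in Theorem~\ref{thm:B} grows with $m$, and we have not classified unary instances when $m$ is part of the parameter. It would also be interesting to find the corresponding classifications for job-shops and open-shops.

\end{document}
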